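# The price of not knowing the game, with an application to boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Schapire observed that their algorithm Hedge can play a zero-sum game about which it knows nothing: with $N$ strategies and $T$ trials, its loss exceeds $T$ times the value of the game by $O(\sqrt{T\ln N})$. We ask what ignorance of the game must cost in total, when play may continue forever. We show that the cost is bounded, and we determine it up to a universal constant factor. It is $\Theta(\sqrt N)$ if the opponent may have any number of strategies, and $\Theta(\min\{m,\sqrt{m\ln(eN/m)}\})$ if the opponent has $m\le N$ strategies. One deterministic algorithm attains these bounds at all times without knowing $m$ or the value of the game. A variant tolerates outliers at constant cost each. We also derive a boosting algorithm that comes within $\nu$ of the best margin on $N\ge\nu^{-2}$ examples using $O(\nu^{-2}\ln(eN\nu^2))$ calls to the weak learner.

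## 1 Introduction

A traveler, stranded at an inn, is invited to join a local card game whose rules nobody will explain. After each hand, the regulars tell her what each of her possible moves would have cost. She expects to pay for her education, and she knows that they may save some of their tricks for late in her stay. She would like to know whether the bill must keep growing. If it need not, how much more should she expect to lose than she could have been made to lose had she known the rules?

We study her question in the on-line allocation model of Freund and Schapire [8]. Let $S_N$ be the set of distributions over $N\ge2$ strategies. On trial $t$, an algorithm $A$ chooses $\mathbf p^t\in S_N$, receives a loss vector $\boldsymbol\ell^t\in[0,1]^N$, which may depend on $\mathbf p^t$, and suffers loss $\mathbf p^t\cdot\boldsymbol\ell^t$. Its total loss over $T$ trials is $L_A$. In a repeated game, the loss vectors are columns of a fixed but unknown matrix. The value of that game is at least

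$$v_T=\min_{\mathbf p\in S_N}\ \max_{t\le T}\ \mathbf p\cdot\boldsymbol\ell^t,$$

the value of the game formed by the columns actually played. We call $L_A-Tv_T$ the *excess loss*, and we write $m$ for the number of distinct vectors among $\boldsymbol\ell^1,\dots,\boldsymbol\ell^T$.

Example 3 of [8] compares **Hedge**$(\beta)$ with the value of the game by way of the best pure strategy. This gives excess loss $O(\sqrt{T\ln N})$, and no choice of $\beta$ avoids the growth with $T$. To see this, take two strategies with equal initial weights. If every loss vector is $(0,1)$, the excess loss is at least $\frac12\sum_{t=0}^{T-1}\beta^t$. If $(1,0)$ and $(0,1)$ alternate, each pair of trials adds at least $(1-\beta)/4$. One of the two totals is $\Omega(\sqrt T)$. Playing optimally against the columns seen so far gives excess loss at most $m$, but $m$ may be as large as $T$.

In this paper, we show that the optimal excess loss is of order

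$$D(N,m)=\begin{cases}\min\left\{m,\ \sqrt{m\ln(eN/m)}\right\}&\text{if } m\le N,\\[2pt] \sqrt N&\text{if } m>N.\end{cases}$$

In particular, a single payment of $O(\sqrt N)$ covers play of any length against any opponent. The same function appears in Spencer's theorem [20] on the discrepancy of an $N\times m$ matrix, although our proofs do not use that theorem.

In Section 2, we present the algorithm and its analysis. The algorithm minimizes a sum of convex potentials, one for each scale of accuracy, which we construct in Section 3. In Section 4, we treat outliers and weak opponents. We also show that not knowing the *value* changes the problem. A player who knows it can bound the sum of her overshoots above the value. A player who does not cannot do so even when $N=3$, and must pay for bad trials with good ones. Section 5 gives the application to boosting. Our results concern loss and the number of oracle calls. We do not give a polynomial-time implementation, and we have not optimized the constants.

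The closest earlier work is that of Bullins, Guzmán, Martínez-Rubio and Molina [3]. They introduced the excess loss for general convex sets, under the name *max-regret*, as a tool for convex optimization. They bound its minimax value for a fixed horizon using the sequential fat-shattering dimension. For $\ell_p$ balls, their bounds match up to factors logarithmic in the dimension and the horizon. Such factors leave open whether the total is bounded. We remove all of them for matrix games. Loss relative to the value has also been studied with noisy feedback [16, 22], where the bounds grow with $T$.

More is known when the value $v$ is given in advance. Freund and Schapire [9] limit the number of trials with loss above $v+\epsilon$ to $O(\epsilon^{-2}\ln N)$. The mixed strategies that lose at most $v$ against all past columns form nested convex sets, and a player who stays inside them overshoots by at most her movement in the $\ell_1$ norm. The chasing algorithm of Bubeck et al. [2] thus gives $O(\sqrt N\ln N)$. A recent preprint [5] sharpens such chasing bounds, and we do not claim the bound $O(\sqrt N)$ as new when $v$ is known. Horizon-free bounds are also known for on-line inverse optimization and the Euclidean cutting-plane game [4, 11, 18]. In all of these problems the player receives constraints that the comparator is known to satisfy. Our player does not know at what level to impose them.

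## 2 The algorithm and its analysis

In this section, we present our algorithm, called **ValueHedge**. We write $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

In the analysis of Hedge, the total weight falls whenever the algorithm does badly, and it cannot fall far if some strategy does well. We need a form of this argument that remains valid when several such measures of progress are added together.

An *$\epsilon$-potential on $S_n$ with budget $B$* assigns to each finite list $G$ of vectors in $[-1,1]^n$ a convex, lower semicontinuous function $I_G:S_n\to\mathbb R$ with the following properties. Here $(G,\mathbf g)$ denotes the list $G$ with $\mathbf g$ appended.

**(P1)** $I_\emptyset\ge0$.

**(P2)** For every $\mathbf z\in S_n$,
$$I_G(\mathbf z)\le B+\frac{|G|}2+\frac{32}{\epsilon}\sum_{\mathbf g\in G}(\mathbf g\cdot\mathbf z)_+ .$$

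**(P3)** Let $K\subseteq S_n$ be convex, let $F:K\to\mathbb R$ be convex, and let $\mathbf z$ minimize $I_G+F$ over $K$. If $\mathbf g\cdot\mathbf z\ge\epsilon$, then for every $\mathbf z'\in K$,
$$I_{(G,\mathbf g)}(\mathbf z')+F(\mathbf z')\ \ge\ I_G(\mathbf z)+F(\mathbf z)+1.$$

Define

$$M(\epsilon)=\begin{cases}\epsilon^{-2}\ln(eN\epsilon^2)&\text{if }\epsilon\ge N^{-1/2},\\[2pt] N\ln\big(e/(N\epsilon^2)\big)&\text{if }\epsilon<N^{-1/2}.\end{cases}$$

**Theorem 1** *For $N\le n\le2N$ and $0<\epsilon\le1$, there is an $\epsilon$-potential on $S_n$ whose budget is a positive integer at most $CM(\epsilon)$.*

The proof is given in Section 3.

Along with its allocation $\mathbf p$, the algorithm chooses a guess $u\in[0,1]$ at the value of the game. We set $n=N+2$ and define

$$\mathbf z(\mathbf p,u)=\tfrac12(\mathbf p,\,u,\,1-u)\in S_n,\qquad \mathbf g^t=(\boldsymbol\ell^t,\,-1,\,0).$$

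The map $\mathbf z$ is affine and one-to-one, and

$$\mathbf g^t\cdot\mathbf z(\mathbf p,u)=\tfrac12(\mathbf p\cdot\boldsymbol\ell^t-u).\tag{1}$$

For $j\ge2$, let $\epsilon_j=2^{-j}$, and let $I^j$ be the $\epsilon_j$-potential of Theorem 1, with budget $B_j$.

The pseudo-code is shown in Figure 1. A trial on which the loss exceeds the guess is assigned to the scale of the overshoot. The first $B_j$ trials at scale $j$ are only counted, and later ones are recorded in a list $G_j$. The term $tu$ presses the guess downward with increasing force. Unless we say otherwise, the set searched on trial $t$ is

$$K_t=\{(\mathbf p,u)\in S_N\times[0,1]\ :\ \mathbf p\cdot\boldsymbol\ell^s\le u\text{ for all }s<t\}.\tag{2}$$

The sum in Step 1 is finite, and the minimum in Step 2 exists by compactness. Ties are broken by any fixed rule.

---

**Algorithm ValueHedge**

**Initialize** $n_j=0$ and $G_j=\emptyset$ for all $j\ge2$.

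**Do for** $t=1,2,\dots$

1. Set
$$R_t(\mathbf p,u)=\sum_{j:\,n_j\ge B_j}8\epsilon_j\,I^j_{G_j}(\mathbf z(\mathbf p,u)).$$
2. Choose $(\mathbf p^t,u_t)$ to minimize $tu+R_t(\mathbf p,u)$ over $K_t$.
3. Play $\mathbf p^t$, receive $\boldsymbol\ell^t$, and set $r_t=\mathbf p^t\cdot\boldsymbol\ell^t-u_t$.
4. If $r_t>0$, find the $j$ with $2\epsilon_j<r_t\le4\epsilon_j$, and:
   - if $n_j\ge B_j$, append $\mathbf g^t$ to $G_j$;
   - in either case, increase $n_j$ by one.

Figure 1: The algorithm for playing an unknown game.

---

### 2.1 Analysis

We bound the minimum of the objective from below and from above. For later use, we allow sets other than those of Equation (2).

**Lemma 2** *Run* **ValueHedge** *with any nonempty compact convex sets $K_1\supseteq K_2\supseteq\cdots$ in $S_N\times[0,1]$. Let $n_j$ be the counters after $T$ trials. Then for every $(\mathbf p,u)\in K_{T+1}$,*

$$L_A\ \le\ \sum_{t=1}^T\big(u_t+(r_t)_+\big)\ \le\ Tu+128\sum_{t=1}^T(\mathbf p\cdot\boldsymbol\ell^t-u)_++12\sum_j\epsilon_j\min\{n_j,B_j\}.$$

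**Proof:** The first inequality follows from the definition of $r_t$. For the second, let $\Phi_t$ be the minimum of $tu+R_{t+1}$ over $K_{t+1}$, so that $\Phi_0=0$. Since $(\mathbf p^t,u_t)\in K_t$, the minimum found in Step 2 satisfies

$$tu_t+R_t(\mathbf p^t,u_t)\ \ge\ u_t+\Phi_{t-1}.\tag{3}$$

If no list grows on trial $t$, then $R_{t+1}\ge R_t$ by (P1). Since $K_{t+1}\subseteq K_t$, Equation (3) gives $\Phi_t\ge\Phi_{t-1}+u_t$.

Suppose instead that $\mathbf g^t$ is appended to $G_j$. By Equation (1), $\mathbf g^t\cdot\mathbf z(\mathbf p^t,u_t)>\epsilon_j$. Apply (P3) to $I^j$, with $K=\mathbf z(K_t)$ and with $F$ equal to the rest of the objective divided by $8\epsilon_j$. This gives $\Phi_t\ge\Phi_{t-1}+u_t+8\epsilon_j$. Summing over the trials,

$$\Phi_T\ \ge\ \sum_tu_t+8\sum_j\epsilon_j|G_j|.\tag{4}$$

On the other hand, $\Phi_T\le Tu+R_{T+1}(\mathbf p,u)$. Every scale appearing in $R_{T+1}$ has $B_j=\min\{n_j,B_j\}$, and each trial is recorded at most once. So (P2) and Equation (1) give

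$$\Phi_T\ \le\ Tu+8\sum_j\epsilon_j\min\{n_j,B_j\}+4\sum_j\epsilon_j|G_j|+128\sum_t(\mathbf p\cdot\boldsymbol\ell^t-u)_+.\tag{5}$$

Finally, since $n_j=|G_j|+\min\{n_j,B_j\}$,

$$\sum_t(r_t)_+\ \le\ 4\sum_j\epsilon_j|G_j|+4\sum_j\epsilon_j\min\{n_j,B_j\}.\tag{6}$$

When Equations (4), (5) and (6) are combined, the terms involving $|G_j|$ cancel. ■

The sum over scales costs no logarithmic factor, because its terms decay geometrically on both sides of one scale.

**Lemma 3** *For every integer $m\ge1$, we have $\sum_j\epsilon_j\min\{m,B_j\}\le C\,D(N,m)$.*

**Proof:** By Theorem 1, it suffices to bound $\Sigma=\sum_j\epsilon_j\min\{m,M(\epsilon_j)\}$. Clearly $\Sigma\le m$.

For $y\ge1$, let $\varphi(y)=(1+2\ln y)/y$. Then $\varphi\le2$, and

$$\sum_{i\ge0}\varphi(2^iy)\le\varphi(y)\sum_{i\ge0}2^{-i}(1+2i\ln2)\le5\varphi(y).\tag{7}$$

With $x=\epsilon\sqrt N$, we have $\epsilon M(\epsilon)=\sqrt N\,\varphi(\max\{x,1/x\})$. Applying Equation (7) on each side of $N^{-1/2}$ gives $\Sigma\le20\sqrt N$.

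Now suppose $m\le N$. Let $\Lambda=\ln(eN/m)\ge1$ and $\tau=\sqrt{\Lambda/m}\ge N^{-1/2}$. The scales below $\tau$ contribute at most $2\tau m=2\sqrt{m\Lambda}$. If there are other scales, the smallest of them lies in $[\tau,2\tau)$. By Equation (7), they contribute at most

$$5\tau^{-1}\ln(4eN\tau^2)=5\tau^{-1}\big(\Lambda+\ln(4\Lambda)\big)\le15\sqrt{m\Lambda}.$$

These three bounds prove the lemma. ■

We can now prove our main result.

**Theorem 4** *For every $T$ and every sequence of loss vectors $\boldsymbol\ell^1,\dots,\boldsymbol\ell^T$, of which $m$ are distinct,*

$$L_{\mathbf{ValueHedge}}\ \le\ Tv_T+C\,D(N,m)\ \le\ Tv_T+C\sqrt N.$$

**Proof:** If $\boldsymbol\ell^t$ has appeared before, then $r_t\le0$ by Equation (2). Hence $n_j\le m$ for every $j$. Let $\mathbf p$ attain the minimum defining $v_T$. Then $(\mathbf p,v_T)\in K_{T+1}$, and $(\mathbf p\cdot\boldsymbol\ell^t-v_T)_+=0$ for all $t\le T$. The first inequality now follows from Lemmas 2 and 3. The second holds because $D(N,m)$ is nondecreasing in $m$. ■

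This bound is optimal for every size of game and every horizon.

**Theorem 5** *Let $N,m\ge2$ and $T\ge1$. Let $A$ be any allocation algorithm, possibly randomized and possibly knowing $N$, $m$ and $T$. Then there are an $N\times m$ matrix with entries in $[0,1]$ and value $v$, and a sequence of $T$ of its columns, for which*

$$\mathrm E[L_A]\ \ge\ Tv+c\,D(N,\min\{m,T\}).$$

We defer the proof to the appendix.

## 3 How to construct the potentials

Both of our constructions run Hedge over a large set of candidate vectors, while prescribing the mean of its distribution. At fine scales the candidates fill a convex body, and at coarse scales they form finite grids. Keeping a separate volume for each scale is an idea from contextual search [14]. Property (P3) is what lets all the scales, and the guess at the value, share one decision.

### 3.1 Fine scales

The first construction is a weighted form of the entropic barrier of Bubeck and Eldan [1]. We use Grünbaum's inequality in the following form [15]: a distribution with a log-concave density gives probability at least $1/e$ to every closed halfspace containing its mean.

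**Lemma 6** *For $0<\epsilon\le3/\sqrt n$, there is an $\epsilon$-potential on $S_n$ with budget $5n\ln\big(6e/(\epsilon\sqrt n)\big)$.*

**Proof:** Let $\pi$ be the uniform distribution on $P=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_1\le2\}$. Define

$$L_G(\mathbf x)=\frac1\epsilon\sum_{\mathbf g\in G}(\mathbf g\cdot\mathbf x)_+,\qquad \psi_G(\boldsymbol\theta)=\ln\mathrm E_{\mathbf x\sim\pi}\big[e^{\boldsymbol\theta\cdot\mathbf x-L_G(\mathbf x)}\big],$$

$$I_G(\mathbf z)=5\sup_{\boldsymbol\theta\in\mathbb R^n}\big(\boldsymbol\theta\cdot\mathbf z-\psi_G(\boldsymbol\theta)\big).$$

The simplex lies in the interior of $P$. For an interior point $\mathbf z$, the expression being maximized is strictly concave and tends to $-\infty$ as $\|\boldsymbol\theta\|\to\infty$. It therefore has a unique maximizer $\boldsymbol\theta$. The convex function $I_G$ has the unique subgradient $5\boldsymbol\theta$ at $\mathbf z$, so it is differentiable there. The first-order condition says that the distribution $\rho$ on $P$ with density proportional to $e^{\boldsymbol\theta\cdot\mathbf x-L_G(\mathbf x)}$ has mean $\mathbf z$. This density is log-concave.

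Property (P1) follows from $\psi_\emptyset(\mathbf 0)=0$.

For (P2), let $a=\epsilon/(3\sqrt n)\le1/n$. The cube $Q=\mathbf z+[-a,a]^n$ lies in $P$. Restricting the expectation to $Q$ and applying Jensen's inequality gives, for every $\boldsymbol\theta$,

$$\boldsymbol\theta\cdot\mathbf z-\psi_G(\boldsymbol\theta)\le\ln\frac1{\pi(Q)}+\mathrm E\big[L_G(\mathbf z+\boldsymbol\xi)\big],$$

where $\boldsymbol\xi$ is uniform on $[-a,a]^n$. The volume of $P$ is $4^n/n!\le(4e/n)^n$, so the first term is at most $n\ln\big(6e/(\epsilon\sqrt n)\big)$. By symmetry,

$$\mathrm E[(\mathbf g\cdot\boldsymbol\xi)_+]=\tfrac12\mathrm E|\mathbf g\cdot\boldsymbol\xi|\le\tfrac a2\sqrt{n/3}<\epsilon/10.$$

Thus each $\mathbf g\in G$ adds at most $1/10+(\mathbf g\cdot\mathbf z)_+/\epsilon$ to the second term. Multiplying by five proves (P2).

For (P3), take $\boldsymbol\theta$ and $\rho$ at the minimizer $\mathbf z$. Moving from $\mathbf z$ toward $\mathbf z'$ cannot decrease $I_G+F$, so the convexity of $F$ gives

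$$5\boldsymbol\theta\cdot(\mathbf z'-\mathbf z)+F(\mathbf z')-F(\mathbf z)\ge0.\tag{8}$$

Using this same $\boldsymbol\theta$ in the definition of $I_{(G,\mathbf g)}$,

$$I_{(G,\mathbf g)}(\mathbf z')\ge I_G(\mathbf z)+5\boldsymbol\theta\cdot(\mathbf z'-\mathbf z)-5\ln\mathrm E_{\mathbf x\sim\rho}\big[e^{-(\mathbf g\cdot\mathbf x)_+/\epsilon}\big].\tag{9}$$

By Grünbaum's inequality, $\rho(\mathbf g\cdot\mathbf x\ge\epsilon)\ge1/e$. The last term of Equation (9), with its sign, is therefore at least $5(1-1/e)/e>1$. Adding Equations (8) and (9) proves (P3). ■

It matters here that the candidates may leave the simplex. This lets the perturbation $\boldsymbol\xi$ have mean zero even at a vertex, so that it changes a loss by about $a\sqrt n$ rather than $an$.

### 3.2 Coarse scales

When $\epsilon$ is large, a budget of order $n$ is too much. We instead replace a mixed strategy by a small sample from it, as in Maurey's empirical method [17]. Grünbaum's inequality is then unavailable, since the mean may be moved by a few candidates that violate the constraint badly. But bad violations can be detected with still smaller samples, so we use all sample sizes together. This is a form of chaining, which Bullins et al. [3] also use in their minimax analysis.

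**Lemma 7** *For $0<\epsilon\le1$, there is an $\epsilon$-potential on $S_n$ with budget at most $C\epsilon^{-2}\ln\big(e(1+n\epsilon^2)\big)$.*

**Proof:** Let $i$ range over the nonnegative integers with $2^i\epsilon\le2$, and set

$$s_i=2^i\epsilon/4,\qquad k_i=\big\lceil8s_i^{-2}\ln(8\cdot4^i)\big\rceil.$$

Let $Q_i$ be the set of points of $S_n$ whose coordinates are multiples of $1/k_i$, and let $\pi_i$ be uniform on $Q_i$. Suppose $\mathbf q\in Q_i$ is the empirical distribution of $k_i$ independent draws from $\mathbf x\in S_n$. By Hoeffding's inequality, for every $\mathbf g\in[-1,1]^n$,

$$\Pr\big[\mathbf g\cdot(\mathbf q-\mathbf x)\ge s_i/2\big]\le e^{-k_is_i^2/8}\le4^{-i}/8.\tag{10}$$

For a probability measure $\rho$ on $S_n$, let $\rho_i$ be the distribution of this $\mathbf q$ when $\mathbf x\sim\rho$. With KL denoting the Kullback-Leibler divergence, define

$$H_G(\rho)=\sum_i2^{i+1}\Big(\mathrm{KL}(\rho_i\,\|\,\pi_i)+\sum_{\mathbf g\in G}\rho_i(\mathbf g\cdot\mathbf q>s_i)\Big),$$

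$$I_G(\mathbf z)=\min\{H_G(\rho):\rho\text{ has mean }\mathbf z\}.$$

The probability measures on $S_n$ form a weakly compact convex set. The mean and the maps $\rho\mapsto\rho_i$ are linear and continuous, so $H_G$ is convex and continuous. Hence the minimum is attained, and $I_G$ is convex and lower semicontinuous. Property (P1) is immediate.

For (P2), let $\rho$ be the point mass at $\mathbf z$, and fix $\mathbf g\in G$. By Equation (10), the levels with $\mathbf g\cdot\mathbf z\le s_i/2$ contribute at most $\sum_i2^{i+1}4^{-i}/8\le1/2$. The other levels have $2^i<8(\mathbf g\cdot\mathbf z)/\epsilon$, and so contribute at most $32(\mathbf g\cdot\mathbf z)_+/\epsilon$. The divergences total at most $B=\sum_i2^{i+1}\ln|Q_i|$. We have

$$|Q_i|=\binom{n+k_i-1}{k_i}\le\big(e(1+n/k_i)\big)^{k_i},\qquad \frac1{4^{i}\epsilon^{2}}\le k_i\le\frac{300(i+1)}{4^{i}\epsilon^{2}}.$$

Therefore

$$B\le600\,\epsilon^{-2}\ln\big(e(1+n\epsilon^2)\big)\sum_{i\ge0}2^{-i}(i+1)(1+i\ln4),$$

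and the series converges.

For (P3), let $\rho$ attain $I_G(\mathbf z)$ and let $\rho'$ attain $I_{(G,\mathbf g)}(\mathbf z')$. We first prove a Pythagorean inequality, following Csiszár [6]. For $0<\lambda<1$, put $\rho^\lambda=(1-\lambda)\rho+\lambda\rho'$. Expanding the definition of KL shows that

$$\mathrm{KL}(\rho^\lambda_i\|\pi_i)=(1-\lambda)\big[\mathrm{KL}(\rho_i\|\pi_i)-\mathrm{KL}(\rho_i\|\rho_i^\lambda)\big]+\lambda\big[\mathrm{KL}(\rho'_i\|\pi_i)-\mathrm{KL}(\rho'_i\|\rho_i^\lambda)\big].$$

For a measure with mean in $K$, let $V$ denote $H_G$ plus the value of $F$ at the mean. Then $\rho$ minimizes $V$. By the identity above and the convexity of $F$,

$$V(\rho)\le V(\rho^\lambda)\le(1-\lambda)V(\rho)+\lambda V(\rho')-\lambda\sum_i2^{i+1}\mathrm{KL}(\rho_i'\|\rho_i^\lambda).$$

Subtracting $V(\rho)$, dividing by $\lambda$ and letting $\lambda\to0$ gives

$$V(\rho')\ge V(\rho)+\sum_i2^{i+1}\mathrm{KL}(\rho_i'\|\rho_i).\tag{11}$$

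Let $E_i=\{\mathbf q\in Q_i:\mathbf g\cdot\mathbf q>s_i\}$. The variational formula for KL gives

$$\mathrm{KL}(\rho_i'\|\rho_i)+\rho_i'(E_i)\ge-\ln\big(1-(1-1/e)\rho_i(E_i)\big)\ge(1-1/e)\rho_i(E_i).$$

Equation (10), applied to $-\mathbf g$, gives $\rho_i(E_i)\ge\frac78\rho(\mathbf g\cdot\mathbf x\ge2s_i)$. Combining these facts with Equation (11),

$$I_{(G,\mathbf g)}(\mathbf z')+F(\mathbf z')\ge I_G(\mathbf z)+F(\mathbf z)+\tfrac74(1-1/e)\sum_i2^i\rho(\mathbf g\cdot\mathbf x\ge2s_i).$$

Since $\frac74(1-1/e)>1$, it remains to show that the last sum is at least one. Every $y\le1$ satisfies

$$y\le\frac\epsilon2+\frac\epsilon2\sum_{i:\ y\ge2s_i}2^i.$$

Indeed, if the sum is empty then $y<\epsilon/2$, and if its largest index is $i$ then the right side equals $4s_i>y$. Put $y=\mathbf g\cdot\mathbf x$ and average over $\mathbf x\sim\rho$. The left side becomes $\mathbf g\cdot\mathbf z\ge\epsilon$, which proves the claim. ■

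**Proof of Theorem 1:** Use Lemma 6 if $\epsilon<N^{-1/2}$, and Lemma 7 otherwise. Since $N\le n\le2N$, the budget is at most $CM(\epsilon)$ in either case. Since $M(\epsilon)\ge1$, we may round it up to an integer. ■

## 4 Extensions

### 4.1 Tolerating outliers

One unusual loss vector can make $v_T$ large, and Theorem 4 then says little. Dropping the constraints in Equation (2) repairs this, at the cost of replacing $m$ by $T$.

**Theorem 8** *Run* **ValueHedge** *with $K_t=S_N\times[0,1]$. Then for every sequence of loss vectors, every $T$, every $\mathbf p\in S_N$ and every $u\in[0,1]$,*

$$L_{\mathbf{ValueHedge}}\le Tu+128\sum_{t=1}^T(\mathbf p\cdot\boldsymbol\ell^t-u)_++C\,D(N,T).$$

**Proof:** Apply Lemmas 2 and 3, using $n_j\le T$. ■

For instance, if some mixed strategy loses at most $u$ on all but $k$ trials, the algorithm loses at most $Tu+O(k+\sqrt N)$. It needs to know neither $u$ nor $k$.

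### 4.2 Exploiting a weak opponent

Hedge also competes with the total loss $L_i=\sum_t\ell^t_i$ of each pure strategy. This property can be kept, up to a logarithmic factor, by the method of Even-Dar et al. [7] and Sani, Neu and Lazaric [19].

**Corollary 9** *There is a deterministic algorithm $A$ that satisfies, for every $T$, both*

$$L_A\le Tv_T+C\,D(N,m)\qquad\text{and}\qquad L_A\le\min_iL_i+C\sqrt{T\ln(NT)}.$$

**Proof:** Run **ValueHedge** throughout, and let $b_t$ be its loss on trial $t$. Epoch $k\ge0$ consists of the trials $2^k\le t<2^{k+1}$, and uses $\eta=\min\{1/2,\sqrt{2^{-k}\ln(2^kN)}\}$. At the start of the epoch, give weight $1$ to **ValueHedge** and weight $\eta2^{-k}/N$ to each pure strategy. On each trial, play the weighted average, suffering some loss $a_t$. Then multiply the weight of strategy $i$ by $1+\eta(b_t-\ell_i^t)$.

This multiplies the total weight $W$ by $1+\eta(b_t-a_t)$. With sums taken over the epoch so far, it follows that

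$$\ln W\le\eta2^{-k}+\eta\sum(b_t-a_t).$$

Since $W\ge1$, we get $\sum(a_t-b_t)\le2^{-k}$. Thus $L_A\le L_{\mathbf{ValueHedge}}+2$, which gives the first bound. Also, $W$ exceeds the weight of strategy $i$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence

$$\sum(a_t-\ell_i^t)\le2^{-k}+\eta2^k+\eta^{-1}\ln(2^kN/\eta).$$

This is $O(\sqrt{2^k\ln(2^kN)})$ if $\eta<1/2$. If $\eta=1/2$, the trivial bound $2^k$ is already of that order. Summing over epochs gives the second bound. ■

### 4.3 The role of the value

The excess loss lets trials below the value offset trials above it. We now show that this is unnecessary if the value is known, and unavoidable if it is not.

**Theorem 10**

*(a) Given $v\in[0,1]$, there is an algorithm that satisfies $\sum_{t\le T}(\mathbf p^t\cdot\boldsymbol\ell^t-v)_+\le C\,D(N,m)$ whenever $v_T\le v$.*

*(b) For $N=3$, there is no algorithm and finite $B$ such that $\sum_{t\le T}(\mathbf p^t\cdot\boldsymbol\ell^t-v_T)_+\le B$ on all finite sequences.*

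**Proof:** For (a), add the constraint $u=v$ to Equation (2). Then $u_t=v$ and $n_j\le m$, so the claim follows from Lemmas 2 and 3.

For (b), suppose there were such an algorithm. The opponent will use tiny incentives to lure it toward one place after another, punishing it on each arrival. Identify $S_3$ with an equilateral triangle in the plane, centered at the origin, with inradius $1$ and circumradius $2$. A loss vector is then an affine function from the triangle to $[0,1]$.

Fix an integer $k\ge4$, and let $\epsilon=1/k^2$. Consider the points $r\mathbf w$, where $\mathbf w$ is one of $k$ equally spaced unit vectors, and $r\ge1/2$ is one of $1,1-\epsilon,1-2\epsilon,\dots$. List them in order of nonincreasing radius as $\mathbf x_1,\dots,\mathbf x_J$, where $J\ge k^3/2$. Let $\mathbf w_j$ be the direction of $\mathbf x_j$, and put $f_j(\mathbf x)=\mathbf w_j\cdot(\mathbf x-\mathbf x_j)$. Then $|f_j|\le3$ on the triangle, and

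$$f_j(\mathbf 0)\le-\epsilon,\qquad f_j(\mathbf x_{j'})\le-\epsilon\quad\text{for }j'>j.\tag{12}$$

For points on the same ray this is clear. For different rays it follows from $1-\cos(2\pi/k)\ge8/k^2$. With $\delta=\epsilon/(96(J+1))$, define the loss vectors

$$a_j(\mathbf x)=\tfrac12+\delta\big(3j-f_j(\mathbf x)\big),\qquad b_j(\mathbf x)=\tfrac12+\tfrac18\big(f_j(\mathbf x)+\epsilon\big).$$

In phase $j=1,\dots,J$, the opponent plays $a_j$ as long as the algorithm's point satisfies $f_j(\mathbf x)<-\epsilon/2$. The first time this fails, the opponent plays $b_j$ and ends the phase.

By Equation (12), every loss vector played before $b_j$ is at most $1/2+3j\delta$ at $\mathbf x_j$, so until then $v_T\le1/2+3j\delta$. Each play of $a_j$ costs the algorithm at least $\delta\epsilon/2$ more than this. The assumed guarantee therefore forces the phase to end. Its last trial costs at least $1/2+\epsilon/16$.

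At the origin, every $a_j$ and $b_j$ is at most $1/2+\epsilon/32$, so this number bounds the final $v_T$. The last trials of the phases thus contribute at least $J\epsilon/32\ge k/64$ to the sum. This exceeds $B$ when $k$ is large. ■

## 5 Boosting

In this section we use the correspondence of [8] in which strategies are training examples and trials are calls to a weak learner. We are given examples $(x_1,y_1),\dots,(x_N,y_N)$ with $y_i\in\{0,1\}$. On receiving a distribution $\mathbf p^t$, the weak learner returns a hypothesis $h_t$ with values in $[0,1]$ and with error

$$\sum_ip_i^t\,|h_t(x_i)-y_i|=\tfrac12-\gamma_t.$$

Replacing $h_t$ by $1-h_t$ if necessary, we assume $\gamma_t\ge0$.

**Theorem 11** *For every $0<\nu\le1/2$, there is a boosting algorithm that makes at most $CM(\nu)$ calls to the weak learner and outputs a convex combination $f$ of the weak hypotheses such that*

$$|f(x_i)-y_i|<\tfrac12-\min_t\gamma_t+\nu\qquad\text{for all }i.$$

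*The algorithm needs no prior knowledge of the $\gamma_t$.*

**Proof:** Take the $\nu$-potential on $S_N$ from Theorem 1, with budget $B$, and let $T=2B+1$. Start with $G=\emptyset$. On round $t$, let $\mathbf p^t$ minimize $I_G$, and append to $G$ the vector with coordinates

$$g_i^t=\tfrac12-\gamma_t+\nu-|h_t(x_i)-y_i|\ \in[-1,1].$$

Since $\mathbf g^t\cdot\mathbf p^t=\nu$, properties (P1) and (P3) give $\min I_G\ge T>B+T/2$ after $T$ rounds. By (P2), every $\mathbf p\in S_N$ has $\mathbf g^t\cdot\mathbf p>0$ for some $t$. The min-max theorem then supplies $\boldsymbol\alpha\in S_T$ with $\sum_t\alpha_tg_i^t>0$ for every $i$. Take $f=\sum_t\alpha_th_t$. ■

If every $\gamma_t\ge\gamma\ge N^{-1/2}$, the choice $\nu=\gamma$ gives a weighted majority vote with no training errors after $O(\gamma^{-2}\ln(eN\gamma^2))$ calls. The bound for AdaBoost in [8] is $O(\gamma^{-2}\ln N)$. At $\gamma=N^{-1/2}$, these are $O(N)$ and $O(N\ln N)$.

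If the weak learner returns a best hypothesis from its class, then each $\gamma_t$ is at least the best margin $\min_i(\frac12-|f(x_i)-y_i|)$ attainable by a convex combination from the class. Theorem 11 therefore comes within $\nu$ of that margin. Grønlund, Larsen and Mathiasen [10] showed that this can require $\Omega(\nu^{-2}\ln(N\nu^2))$ hypotheses when $C/\sqrt N\le\nu\le c$, so our number of calls is optimal in that range. Their algorithm reaches a vote of this size efficiently, but it first trains order $\nu^{-2}\ln N$ hypotheses and then discards some. Theorem 11 shows that the extra calls are unnecessary.

## References

[1] Sébastien Bubeck and Ronen Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *Conference on Learning Theory*, 2015.

[2] Sébastien Bubeck, Bo'az Klartag, Yin Tat Lee, Yuanzhi Li, and Mark Sellke. Chasing nested convex bodies nearly optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

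[3] Brian Bullins, Cristóbal Guzmán, David Martínez-Rubio, and Mathieu Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[4] Yang Cai, Anupam Gupta, Vineet Gupta, et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

[5] Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

[6] Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[7] Eyal Even-Dar, Michael Kearns, Yishay Mansour, and Jennifer Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

[8] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[9] Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

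[10] Allan Grønlund, Kasper Green Larsen, and Alexander Mathiasen. Optimal minimal margin maximization with boosting. In *International Conference on Machine Learning*, 2019.

[11] Anupam Gupta, Guru Guruganesh, Honghao Lin, Vahab Mirrokni, Renato Paes Leme, and David P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[12] Philip Klein and Neal E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

[13] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer-Verlag, 1991.

[14] Allen Liu, Renato Paes Leme, and Jon Schneider. Optimal contextual pricing and extensions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[15] László Lovász and Santosh Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3):307–358, 2007.

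[16] Brendan O'Donoghue, Tor Lattimore, and Ian Osband. Matrix games with bandit feedback. In *Conference on Uncertainty in Artificial Intelligence*, 2021.

[17] Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[18] Shinsaku Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[19] Amir Sani, Gergely Neu, and Alessandro Lazaric. Exploiting easy data in online optimization. In *Advances in Neural Information Processing Systems 27*, 2014.

[20] Joel Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

[21] Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

[22] Yuheng Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

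## A Proof of Theorem 5

The proof is a shattering argument of a standard kind, and related lower bounds appear in [2, 3, 10, 12]. We first turn a shattered family into a hard game. We then construct two such families, and finally choose their parameters.

Call vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_k\in[-1,1]^N$ *$a$-shattered* if, for every $\boldsymbol\eta\in\{-1,1\}^k$, some $\mathbf p\in S_N$ satisfies $\eta_s\boldsymbol\phi_s\cdot\mathbf p\le-a$ for all $s$. Suppose we have such a family with $k\le\min\{m-1,T\}$. Choose $\boldsymbol\eta$ uniformly at random, and form the $k$ columns $(\mathbf 1+\eta_s\boldsymbol\phi_s)/2$. They define a game of value $v\le(1-a)/2$. Add $m-k$ columns equal to $v\mathbf 1$, which leaves the value unchanged.

The opponent plays the first $k$ columns in order, and a constant column thereafter. The algorithm's expected loss is $1/2$ on each of the first $k$ trials, and its loss is $v$ on each later trial. Hence, for some $\boldsymbol\eta$,

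$$\mathrm E[L_A]-Tv\ge ka/2.\tag{13}$$

In both constructions below, we duplicate a strategy as needed to bring the total to $N$.

*First family.* Suppose $2^b\le N$. Index the strategies by $\mathbf y\in\{-1,1\}^b$. The $b$ coordinate functions are $1$-shattered, so Equation (13) gives $b/2$.

*Second family.* Suppose $h2^b\le N$, where $h=16d$ and $b,d\ge1$. We claim that there are $\mathbf a_1,\dots,\mathbf a_h\in\{-1,1\}^d$ with

$$\frac1h\sum_{r=1}^h|\mathbf a_r\cdot\boldsymbol\lambda|\ge\frac{\|\boldsymbol\lambda\|_2}5\qquad\text{for all }\boldsymbol\lambda\in\mathbb R^d.\tag{14}$$

Choose them independently and uniformly. Khinchin's inequality [21] states that $\mathrm E|\mathbf a_1\cdot\boldsymbol\lambda|\ge\|\boldsymbol\lambda\|_2/\sqrt2$. By the symmetrization and contraction inequalities [13], with independent uniform signs $\sigma_r$,

$$\mathrm E\sup_{\|\boldsymbol\lambda\|_2=1}\Big(\mathrm E|\mathbf a_1\cdot\boldsymbol\lambda|-\frac1h\sum_r|\mathbf a_r\cdot\boldsymbol\lambda|\Big)\le2\,\mathrm E\Big\|\frac1h\sum_r\sigma_r\mathbf a_r\Big\|_2\le2\sqrt{\frac dh}=\frac12 .$$

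Since $1/\sqrt2-1/2>1/5$, some choice satisfies Equation (14). For every $\boldsymbol\eta\in\{-1,1\}^d$, the min-max theorem then gives

$$\min_{\mathbf w\in[-1,1]^h}\max_{s\le d}\ \frac{\eta_s}h\sum_ra_{rs}w_r=\max_{\boldsymbol\lambda\in S_d}\Big(-\frac1h\sum_r\Big|\sum_sa_{rs}\eta_s\lambda_s\Big|\Big)\le-\frac1{5\sqrt d}.\tag{15}$$

Index the strategies by pairs $(r,\mathbf y)$ with $r\le h$ and $\mathbf y\in\{-1,1\}^b$. For $s\le d$ and $i\le b$, let $\phi_{s,i}(r,\mathbf y)=a_{rs}y_i$. Given signs $\eta_{s,i}$, choose for each $i$ a minimizer $\mathbf w^i$ in Equation (15). Let $\mathbf p$ pick $r$ uniformly, and then pick the $y_i$ independently with means $w^i_r$. This shows that the $db$ vectors $\boldsymbol\phi_{s,i}$ are $1/(5\sqrt d)$-shattered, so Equation (13) gives $b\sqrt d/10$.

*Choice of parameters.* Let $\mu=\min\{m-1,T,N\}$ and $\Lambda=\ln(eN/\mu)$. The function $D(N,\cdot)$ is nondecreasing, is constant beyond $N$, and at most doubles when its argument doubles. It therefore suffices to obtain a lower bound of $c\,D(N,\mu)$ from a family of at most $\mu$ vectors.

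If $\mu<48\Lambda$, use the first family with $b=\min\{\mu,\lfloor\log_2N\rfloor\}$. Since $\Lambda\le1+\ln N\le3\lfloor\log_2N\rfloor$, we have $b\ge\mu/144$, which suffices.

If $\mu\ge48\Lambda$, use the second family with $b=\lfloor\Lambda\rfloor$ and $d=\lfloor\mu/(48b)\rfloor\ge1$. Then $db\le\mu$, and $16d\,2^b\le(\mu/3)(eN/\mu)<N$. Since $b\ge\Lambda/2$ and $d\ge\mu/(96b)$, we have $b\sqrt d\ge\sqrt{\mu\Lambda/192}$, which completes the proof. ■
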